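# A fourth-root law for confidence regions that allow arbitrary feedback in time-evolving clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for the $p$-dimensional parameter of a quasi-likelihood model for a cluster observed at $n$ times, with bounded regressors and bounded conditional fourth moments. A region must keep its asymptotic level $1-\alpha$ however the regressors and the within-cluster correlation depend on the past. We determine how small it can be when the regressors happen to be nonrandom and the correlation is constant and bounded away from singularity. Let $p\ge2$ be fixed, and let the smallest eigenvalue of the design be at least a known $\lambda_n$, with $(\log n)^3\le\lambda_n=o(n)$. We construct a randomized region whose expected diameter, in standard errors, is at most
$$(\kappa_\alpha+o(1))\{(p-1)\log(n/\lambda_n)\}^{1/4},\qquad \kappa_\alpha=\int_{\mathbb R}\Phi(z_\alpha-u^2)\,du .$$
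For Gaussian, Poisson and binary responses, neither the rate nor the constant can be improved in the worst case over these designs. The usual self-normalized ellipsoids have exponent $1/2$ instead of $1/4$. For the linear model with a known bound on the error covariance, we also give an ellipsoid with finite-sample coverage under arbitrary feedback. If $\log n=o(p)$ and $\lambda_n\to\infty$, its expected diameter at nonrandom designs is, to first order, no larger than that of the Wald ellipsoid based on that bound.

## 1. Introduction

In dose adjustment, adaptive experiments and panels of time series, the regressors at one moment may react to earlier responses. The analyst sees the regressors but often does not know the rule that produced them. Lai and Wei [12] showed that such feedback can destroy the asymptotic normality of least squares, and even its consistency.

Dumitrescu and Schiopu-Kratina [7] develop an asymptotic theory for a cluster whose conditional means and variances follow a generalized linear model, with unspecified conditional correlation. They identify martingale estimating functions whose Wald regions are asymptotically of minimum size. The coverage of these regions rests on their ergodicity assumption $(A_1)$, under which the conditional information is asymptotically nonrandom. The model does not imply $(A_1)$.

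We ask for the minimum size of a region that is valid in the whole model. With adversarial feedback, a diameter of order $(\log n)^{1/2}$ standard errors cannot be avoided [11, 13], and self-normalized ellipsoids attain this order [1, 5]. Their radius depends only on the realized design, so they pay the same price when there is no feedback. The lower bounds do not say whether this is necessary.

We show that part of the price can be avoided, and we compute the remaining part exactly. Consider bounded nonrandom designs with smallest eigenvalue at least $\lambda_n$, where $(\log n)^3\le\lambda_n=o(n)$, and a constant but unknown correlation. Under the assumptions of Section 2, the minimax expected diameter over these designs, among regions valid under arbitrary feedback, is asymptotic to
$$\kappa_\alpha\{(p-1)\log(n/\lambda_n)\}^{1/4}. \tag{1}$$
Here $p\ge2$ is fixed and randomization is allowed. The upper bound uses only moment conditions on the responses. The lower bound requires the link to be the canonical link of an exponential family.

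For the linear model we also let $p$ grow. The first-order price then disappears if $\lambda_n\to\infty$ and $\log(n/(p\lambda_n))=o(p)$. It is unbounded if this logarithm is of larger order than $p$ and $\alpha\le1/4$.

Section 2 states the model. Section 3 explains the idea in the linear case and discusses earlier work. Section 4 constructs the region and proves its coverage, and Section 5 bounds its size. Section 6 proves optimality, and Section 7 treats growing dimension. Two likelihood calculations are given in the Appendix.

## 2. Model assumptions

Fix $m\ge1$, $p\ge2$, $\alpha\in(0,1)$ and a compact set $\mathcal T\subset\mathbb R^p$ with $0$ in its interior. Let $\mu:\mathbb R\to\mathbb R$ be twice continuously differentiable, with $\mu'>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

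For a filtration $\{\mathcal F_i\}$, the response $y_i\in\mathbb R^m$ is $\mathcal F_i$-measurable. The $m\times p$ matrix $X_i$, with rows $x_{ij}^T$, is $\mathcal F_{i-1}$-measurable. Let $\mu_i(\beta)$ have entries $\mu(x_{ij}^T\beta)$, let $A_i(\beta)$ be diagonal with entries $\mu'(x_{ij}^T\beta)$, and put $\varepsilon_i=y_i-\mu_i(\beta_0)$. For a fixed constant $C_0$, we assume

$(M)$ $\quad \mathrm E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $\mathrm{Var}(y_{ij}\mid\mathcal F_{i-1})=\mu'(x_{ij}^T\beta_0)$, with $\beta_0\in\mathcal T$;

$(N)$ $\quad \|X_i\|\le1$ and $\mathrm E(\|\varepsilon_i\|^4\mid\mathcal F_{i-1})\le C_0$.

Let $\mathcal P_n$ be the set of all pairs $(P,\beta_0)$ satisfying these conditions for $i\le n$. A confidence region $\mathcal C_n$ is a jointly measurable random set, determined by $(X_i,y_i)_{i\le n}$ and possibly by independent randomization. We call it *honest* if
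$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}P(\beta_0\in\mathcal C_n)\ge1-\alpha .$$

Fix $c_0\in(0,1]$ and a sequence with $(\log n)^3\le\lambda_n=o(n)$. Put
$$L=\log(n/\lambda_n),\qquad T=(p-1)L .$$
Then $L\to\infty$ and $\lambda_n\ge L^3$. Size is evaluated on the subclass $\mathcal E_n\subset\mathcal P_n$ defined by

$(D)$ $\quad$ the $X_i$ are nonrandom and $\sum_{i\le n}X_i^TX_i\ge\lambda_nI$;

$(H)$ $\quad$ the conditional correlation matrix of $y_i$ is a nonrandom matrix $\bar R\ge c_0I$, the same for all $i$.

Strictly exogenous regressors are covered by conditioning on them. On $\mathcal E_n$, the information matrix of the quasi-score and the diameter of a set are
$$V_n=\sum_{i\le n}X_i^TA_i(\beta_0)^{1/2}\bar R^{-1}A_i(\beta_0)^{1/2}X_i,\qquad D(\mathcal C)=\sup_{\beta,\beta'\in\mathcal C}\|V_n^{1/2}(\beta-\beta')\|,$$
with $D(\emptyset)=0$. Thus $D$ is the largest width, in standard errors, of the simultaneous intervals that $\mathcal C$ gives for linear functions of $\beta$. The Wald ellipsoid based on $V_n$ has constant diameter.

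The next condition is needed only for the lower bound.

$(E)$ $\quad$ There is a family of densities $\exp\{\vartheta y-\psi(\vartheta)\}$, $\vartheta\in\mathbb R$, with $\psi'=\mu$. The constant $C_0$ is large enough for clusters with independent components from this family to satisfy $(N)$.

**Example 2.1.** Consider a panel of binary series with the logistic link. The vector $x_{ij}$ may contain, after scaling, lagged responses and a dose chosen by an unknown rule. Every such rule, with any evolving dependence between the units, gives a member of $\mathcal P_n$. Condition $(E)$ holds for large $C_0$, as it does for Poisson and Gaussian responses.

Below, $c$ and $C$ are positive constants which may change from line to line. In Sections 4–6 they depend only on the quantities fixed above, and $n$ is taken sufficiently large.

## 3. The special case of the linear model

This section is only motivational. Take $m=1$ and $\mu(x)=x$, and let $\widehat\beta_{i-1}$ be a ridge estimator computed before time $i$. Consider
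$$M(\beta)=\sum_i x_i^T(\widehat\beta_{i-1}-\beta)\,(y_i-x_i^T\beta).$$
At $\beta_0$ this is a martingale transform. Its predictable variation is the accumulated squared prediction error, which is at most of logarithmic order under any feedback [12, 18]. Hence $M(\beta_0)=O_P(\sqrt{\log n})$.

As a function of $\beta$, the statistic is quadratic, with leading term $\|V_n^{1/2}(\beta-\beta_0)\|^2$. For nonrandom regressors, the linear term has a coefficient of order one in these units. A level set of $M$ therefore has diameter of order $(\log n)^{1/4}$.

Running predictions are also used in the sequential regions of [2, 8]. Those regions compensate $M$ by a fixed multiple of its variation, which puts a full logarithm into the squared radius. The ellipsoids of [1, 5, 19] contain a log-determinant or a log-condition number. Predictable reweighting [6, 11, 20] restores asymptotic normality at the cost of a larger variance. The regions of [17] have coverage for arbitrary predictable designs, and their efficiency is established for stable full-rank designs. The class $\mathcal E_n$ imposes no such stability, since the eigenvectors of the design may rotate and its eigenvalues may grow at different rates.

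Fourth roots and Gaussian power functions are familiar from honest confidence balls [14] and minimax signal detection [9]. Formula (1) shows that feedback produces the same behaviour in a model with only two parameters.

## 4. Construction and coverage

We begin with two auxiliary results. Let $W_1,\dots,W_N$ be $m\times q$ matrices, stacked into a matrix $W$. Vectors $v\in\mathbb R^{Nm}$ are divided into blocks $v_i\in\mathbb R^m$. For $\rho>0$ define
$$G_i=\rho I+\sum_{k\le i}W_k^TW_k,\qquad \ell_i=W_iG_{i-1}^{-1}W_i^T,\qquad (Hv)_i=W_iG_{i-1}^{-1}\sum_{k<i}W_k^Tv_k. \tag{2}$$
The matrix $H$ is strictly block lower triangular, and its $i$th block row is denoted by $H_i$. The matrix $U=I-H$ produces the recursive ridge residuals.

**Lemma 4.1.** *Suppose that $\|\ell_i\|\le\omega\le1/4$ for all $i$. Then:*

*(a) $\|Uv\|^2\le(1+\omega)(\|v-W\theta\|^2+\rho\|\theta\|^2)$ for all $v,\theta$. In particular, $\|H\|\le3$.*

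*(b) $H_iH_i^T\le\ell_i$ and $\|H\|_F^2\le\sum_i\operatorname{tr}\ell_i\le(1+\omega)\log\det(G_N/\rho)$.*

*(c) $\|Hv\|^2\le4\langle v,Hv\rangle+4\sum_iv_i^T\ell_iv_i$ for all $v$.*

*(d) $HH^T=H+H^T+\Delta$ and $H^TH=H+H^T+\Delta'$, where*
$$\operatorname{tr}\Delta=\operatorname{tr}\Delta'=\|H\|_F^2,\qquad \|\Delta\|_F=\|\Delta'\|_F\le\Big(\omega\sum_i\operatorname{tr}\ell_i\Big)^{1/2}+2\sqrt q .$$

**Proof.** Let $v=W\theta+\zeta$, with independent $\theta\sim N(0,I/\rho)$ and $\zeta\sim N(0,I)$. Given the earlier blocks, $v_i$ has mean $(Hv)_i$ and covariance $I+\ell_i$. Therefore
$$U(I+WW^T/\rho)U^T=\Lambda:=\operatorname{diag}(I+\ell_i). \tag{3}$$
So the matrix $U[\,I,\ W/\sqrt\rho\,]$ has squared norm at most $1+\omega$. Applying it to the vector $(v-W\theta,\sqrt\rho\,\theta)$ gives (a).

For (b), note that $H_iH_i^T=W_iG_{i-1}^{-1}(G_{i-1}-\rho I)G_{i-1}^{-1}W_i^T\le\ell_i$. Also $\det G_i=\det G_{i-1}\det(I+\ell_i)$, and $x\le(1+\omega)\log(1+x)$ on $[0,\omega]$.

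By (3), $\|\Lambda^{-1/2}U\|\le1$. Since $(I+\ell_i)^{-1}\ge I-\ell_i$,
$$\|Hv\|^2-2\langle v,Hv\rangle=\|Uv\|^2-\|v\|^2\le\sum_i(Uv)_i^T\ell_i(Uv)_i\le2\sum_iv_i^T\ell_iv_i+2\omega\|Hv\|^2 .$$
This proves (c).

Finally, (3) gives $\Delta=UU^T-I=\operatorname{diag}(\ell_i)-UWW^TU^T/\rho$. The last matrix has rank at most $q$ and norm at most $2$. The matrices $\Delta$ and $\Delta'=U^TU-I$ have the same eigenvalues, and $\operatorname{tr}H=0$. This proves (d). $\square$

**Lemma 4.2.** *Let $e_i$ be martingale differences with uniformly bounded conditional fourth moments and conditional covariances $\Sigma_i$.*

*(a) If the $W_i$ are predictable and $\log\det(G_N/\rho)\le L'$ almost surely, then $q_i=\|G_i^{-1/2}\sum_{k\le i}W_k^Te_k\|^2$ satisfies $P(\max_iq_i\ge x)\le CL'/x$.*

*(b) For a nonrandom block matrix $B$, we have $\mathrm E\{e^TBe-\sum_i\operatorname{tr}(B_{ii}\Sigma_i)\}^2\le C\|B\|_F^2$.*

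**Proof.** As in [12],
$$\mathrm E(q_i\mid\mathcal F_{i-1})\le q_{i-1}+C\operatorname{tr}(W_iG_i^{-1}W_i^T)\le q_{i-1}+C\log(\det G_i/\det G_{i-1}).$$
Thus $q_i+C\{L'-\log\det(G_i/\rho)\}$ is a nonnegative supermartingale, which gives (a). The variable in (b) is the sum of the martingale differences
$$e_i^TB_{ii}e_i-\operatorname{tr}(B_{ii}\Sigma_i)+e_i^T\sum_{k<i}(B_{ik}+B_{ki}^T)e_k .$$
Adding their variances gives (b). $\square$

We now construct the region. Set
$$K=\log L,\qquad \rho=\lambda_n/K,\qquad n_0=\lfloor\rho\rfloor,\qquad \delta=L^{-1/2},\qquad T'=T(1+1/K).$$
Partition $\mathbb R^p$ into cubes of side $\delta$, using a lattice shifted uniformly at random. Let $b=b(\beta)$ be the centre of the cube containing $\beta$. This is a version of Le Cam's discretization.

The working correlation is the residual average of [7], computed on an initial segment. More precisely, let $\mathcal R$ be the Frobenius projection of
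$$\frac1{n_0}\sum_{i\le n_0}A_i(b)^{-1/2}\{y_i-\mu_i(b)\}\{y_i-\mu_i(b)\}^TA_i(b)^{-1/2}$$
onto $\{R:c_0I\le R\le mI\}$. For $n_0<i\le n$, put
$$Z_i=\mathcal R^{-1/2}A_i(b)^{1/2}X_i,\qquad e_i(\beta)=\mathcal R^{-1/2}A_i(b)^{-1/2}\{y_i-\mu_i(\beta)\}.$$
Write the stacked matrix as $Z=(Z^{[1]},W)$, where $Z^{[1]}$ is its first column. Form $H$ from the other $p-1$ columns as in (2), and let $d=UZ^{[1]}$. Define
$$M(\beta)=\langle e(\beta),He(\beta)\rangle,\qquad Q(\beta)=\sum_i\{e_i(\beta)^T(He(\beta))_i\}^2 .$$
We also use the working independence function and its normalizer,
$$g_n(\beta)=\sum_{i\le n}X_i^T\{y_i-\mu_i(\beta)\},\qquad F=\lambda_nI+\sum_{i\le n}X_i^TX_i .$$

Let $\xi$ be an independent standard normal variable. The region $\mathcal C_n^*$ consists of all $\beta\in\mathcal T$ such that

$(C_1)$ $\quad\|F^{-1/2}g_n(\beta)\|^2\le KL$;

$(C_2)$ $\quad\langle d,e(\beta)\rangle^2\le K^2\big[\rho+\|d\|^2+\sum_i\{d_i^Te_i(\beta)\}^2\big]$;

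$(C_3)$ $\quad M(\beta)\le K\sqrt T$;

$(C_4)$ $\quad$ if $Q(\beta)\le T'$, then $M(\beta)+\{T'-Q(\beta)\}^{1/2}\xi\le z_\alpha\sqrt{T'}$.

Conditions $(C_1)$ and $(C_3)$ localize the parameter. Condition $(C_2)$ treats one column separately, which produces $p-1$ rather than $p$ in (1). The error probability is spent on $(C_4)$, where we use the classical device of completing the variation of a martingale with independent noise.

**Theorem 4.3.** *The sequence $\mathcal C_n^*$ is honest.*

**Proof.** Take any sequence of members of $\mathcal P_n$ and adjoin the lattice shift to $\mathcal F_0$. We omit the argument $\beta_0$ and put $a=He$. The $e_i$ are martingale differences with bounded conditional fourth moments, and $W_i,d_i,a_i$ are predictable. Lemma 4.1 applies with $\omega=C/\rho\le CK/L^3$ and gives
$$\|H\|_F^2\le\sum_i\operatorname{tr}\ell_i\le(1+\omega)(p-1)\log(1+Cn/\rho)\le T+C\log K. \tag{4}$$

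By Lemma 4.2(a), applied to $X_i$ and $\varepsilon_i$, condition $(C_1)$ fails with probability at most $C/K$.

For $(C_2)$ we use Theorem 2.1 of [3]. It states that a square integrable martingale $N$, starting at zero, satisfies
$$P(|N_n|\ge x,\ [N]_n+\langle N\rangle_n\le y)\le2e^{-x^2/(2y)} .$$
Take $N_n=\langle d,e\rangle$, and let $S$ be the expression in square brackets in $(C_2)$. Then $[N]_n+\langle N\rangle_n\le CS$. Since $\|d\|^2\le Cn$, we have $P(S>Kn)\le C/K$. Divide $[\rho,Kn]$ into $O(L)$ dyadic intervals. It follows that $(C_2)$ fails with probability at most $C/K+CLe^{-cK^2}\to0$.

Taking expectations in Lemma 4.1(c) gives
$$\mathrm EM^2\le C\,\mathrm E\|a\|^2\le CL. \tag{5}$$
Hence $(C_3)$ fails with probability at most $C/K^2$.

For $(C_4)$, note that $\|a_i\|^2\le\omega q_{i-1}$. By Lemma 4.2(a), $\max_i\|a_i\|\le1$ with probability tending to one. Put $\pi_i=a_i^Te_i1_{\{\|a_i\|\le1\}}$. By (5), $\sum_i\mathrm E\pi_i^4\le CL$, so $\mathrm E\max_i\pi_i^2=o(T')$.

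Stop when the running sum of the $\pi_i^2$ first exceeds $T'$, or at time $n$. Let $M^*$ and $Q^*$ be the stopped sums of the $\pi_i$ and the $\pi_i^2$, and let
$$Y^*=\{M^*+(T'-Q^*)_+^{1/2}\xi\}/\sqrt{T'} .$$
Write $\xi$ as the normalized sum of $n$ independent standard normal variables. Then $Y^*$ is the sum of a martingale difference array whose sum of squares tends to one in probability and whose largest term tends to zero in $L^2$. By McLeish's theorem [15], $Y^*\to N(0,1)$ in distribution. If $\max_i\|a_i\|\le1$ and $(C_4)$ fails, then $Y^*>z_\alpha$. So $(C_4)$ fails with probability at most $\alpha+o(1)$. $\square$

## 5. Asymptotic size

**Theorem 5.1.** *With $\kappa_\alpha=\int_{\mathbb R}\Phi(z_\alpha-u^2)\,du$,*
$$\limsup_{n\to\infty}\ T^{-1/4}\sup_{\mathcal E_n}\mathrm E\,D(\mathcal C_n^*)\le\kappa_\alpha .$$

**Proof.** Take any sequence of members of $\mathcal E_n$.

*Step 1: localization.* By $(D)$ and the positivity of $\mu'$, for $\beta,\beta'\in\mathcal T$,
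$$(\beta-\beta')^T\{g_n(\beta')-g_n(\beta)\}\ge c\|F^{1/2}(\beta-\beta')\|^2 .$$
Therefore
$$\|F^{1/2}(\beta-\beta')\|\le C\{\|F^{-1/2}g_n(\beta)\|+\|F^{-1/2}g_n(\beta')\|\}. \tag{6}$$
Since $V_n\le CF$, condition $(C_1)$ gives $D(\mathcal C_n^*)\le C\sqrt{KL}$ for every sample. An event of probability $O(L^{-0.3})$ thus contributes $o(L^{1/4})$ to the expected diameter. We shall discard finitely many such events.

We have $\mathrm E\|F^{-1/2}g_n(\beta_0)\|^2\le C$, so we may assume that $\beta_0$ satisfies $(C_1)$. By (6), the region then lies within Euclidean distance $C\sqrt K/L$ of $\beta_0$. This ball meets two lattice cubes with probability $O(\sqrt{K/L})$. We may therefore assume that $b(\beta)=b(\beta_0)$ throughout $\mathcal C_n^*$.

For this $b$, conditions $(M)$, $(N)$ and $(H)$ give $\mathrm E\|\mathcal R-\bar R\|^2\le C(\delta^2+1/n_0)$. Indeed, replacing $b$ by $\beta_0$ changes the residual average by $O(\delta)$ in $L^2$. At $\beta_0$, its error is an average of martingale differences, and projection does not increase the Frobenius error. So we may assume that $\|\mathcal R-\bar R\|\le L^{-1/4}$.

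Conditionally on $\mathcal F_{n_0}$, which includes the lattice shift, $Z$, $H$ and $d$ are nonrandom. Put $J=Z^TZ$. The bound on $\mathcal R$, together with $n_0\le\lambda_n/K$, gives
$$\|\Sigma_i-I\|\le CL^{-1/4},\qquad J\ge c\lambda_nI,\qquad V_n\le(1+o(1))J. \tag{7}$$

*Step 2: the noise terms.* Keep the notation $e=e(\beta_0)$ and $a=He$. Put $\nu^2=\rho+\|d\|^2$ and $O=ZJ^{-1/2}$, and define $\Theta\ge1$ by
$$\begin{aligned}\Theta^2=1&+\nu^{-2}\Big\{\langle d,e\rangle^2+\sum_i(d_i^Te_i)^2\Big\}+\|O^T(H+H^T)e\|^2\\&+\delta^2\big(\|He\|^2+\|H^Te\|^2\big)+\sum_i\big(\|H_iO\|_F^2+\delta^2\|\ell_i\|\big)\|e_i\|^2 .\end{aligned}$$
The columns of $O$ are orthonormal and $\|H\|\le3$. Together with (4), this shows that the conditional mean of $\Theta^2$ is bounded.

Lemma 4.2(b), with $B=H_i^TH_i$, bounds the conditional mean of $\|a_i\|^4$ by $C(\operatorname{tr}\ell_i)^2$. Hence the martingale $Q-\sum_ia_i^T\Sigma_ia_i$ has bounded variance. Applying the same lemma with $B=H^TH$, and using (4) and (7), we obtain
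$$Q\le T+CL^{3/4}+R',$$
where $R'$ has second moment at most $CL$. By these bounds and (5), we may assume that
$$\Theta^2\le L^{0.3},\qquad |M|\le L^{0.65},\qquad Q\le T+T/(2K). \tag{8}$$

*Step 3: expansion of $M(\beta)$.* Let $\beta\in\mathcal C_n^*$. Write $h=\beta_0-\beta=(h_1,h')$, with $h_1\in\mathbb R$, and put $s=\|Zh\|$. The mean value theorem and (7) give
$$e(\beta)=e+f,\qquad f=Zh+r,\qquad \|r\|\le C\delta s,\qquad \max_i\|f_i\|\le C\delta,\qquad \rho\|h\|^2\le Cs^2/K .$$
Since $Uf=h_1d+U(Wh'+r)$,
$$M(\beta)-M=\|f\|^2-h_1\langle f,d\rangle-\langle f,U(Wh'+r)\rangle+\langle f,(H+H^T)e\rangle. \tag{9}$$

Lemma 4.1(a), with $\theta=h'$, gives $\|U(Wh'+r)\|\le Cs/\sqrt K$. With $v=h_1Z^{[1]}$ and $\theta=-h'$, it gives $\|h_1d\|\le Cs$, and so $|h_1|\nu\le Cs$. By $(C_2)$,
$$|\langle f,d\rangle|\le|\langle d,e(\beta)\rangle|+|\langle d,e\rangle|\le CK\nu\Theta .$$
The last term of (9) is at most $Cs\Theta$ in absolute value. Consequently,
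$$M(\beta)-M\ge(1-CK^{-1/2})s^2-CK\Theta s\ge(1-o(1))s^2-o(\sqrt L), \tag{10}$$
where we used (8). The $o(\cdot)$ terms are nonrandom and do not depend on $\beta$. Conditions $(C_3)$ and (8) now imply that $s^2\le CL^{0.65}$.

*Step 4: the variation.* The $i$th increments of $M(\beta)$ and $M$ differ by
$$a_i^Tf_i+(Hf)_i^Tf_i+(Hf)_i^Te_i .$$
By Lemma 4.1(b), $\|(Hf)_i\|\le s\|H_iO\|+C\delta s\|\ell_i\|^{1/2}$. Taking Euclidean norms over $i$, we find
$$\big|\sqrt{Q(\beta)}-\sqrt Q\big|\le C\Theta(1+s)\le CL^{0.475}.$$
Thus $|Q(\beta)-Q|\le CL^{0.975}$. By (8), $Q(\beta)\le T'$, so the inequality in $(C_4)$ holds.

Put $Y=\{M+(T'-Q)_+^{1/2}\xi\}/\sqrt{T'}$. Combining $(C_4)$ with (10), we obtain, simultaneously for all $\beta\in\mathcal C_n^*$,
$$s^2\le(1+o(1))\sqrt T\,\{z_\alpha-Y+o(1)(1+|\xi|)\}_+ .$$
With probability tending to one, $Y$ equals the variable $Y^*$ in the proof of Theorem 4.3. Hence $Y$ is asymptotically standard normal. Its second moment is bounded, by (5).

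By (7), $D(\mathcal C_n^*)\le(2+o(1))\sup_\beta s$. Uniform integrability now gives
$$\limsup_nT^{-1/4}\,\mathrm E\,D(\mathcal C_n^*)\le2\,\mathrm E(z_\alpha-\xi)_+^{1/2}=2\int_0^\infty\Phi(z_\alpha-u^2)\,du=\kappa_\alpha .\qquad\square$$

**Remark 5.2.** Inequality (6) holds for every realized design with $\sum_iX_i^TX_i\ge\lambda_nI$. On such designs, even under feedback, the diameter in the norm given by $F$ is at most $C(L\log L)^{1/2}$. The region can be empty. One may add to it a minimizer of $\|F^{-1/2}g_n(\beta)\|$, and by (6) both theorems remain true.

## 6. Optimal confidence regions

The lower bound uses regressors that are generated before any response is observed. They are chosen so that a change of parameter resembles feedback.

Let $\lambda,\rho\ge1$ and $\gamma>0$. Only the first row $x_i^T$ of $X_i$ will be nonzero. The other components of the cluster are independent, with a law free of the parameter, and we ignore them.

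The first $p\lceil\lambda\rceil$ regressors are the coordinate vectors of $\mathbb R^p$, each repeated $\lceil\lambda\rceil$ times. We call this the initial block and number the remaining observations $1,\dots,N$.

Let $w_i$ run cyclically through the coordinate vectors of $\mathbb R^{p-1}$, multiplied by $1/2$. Form $H$ as in (2), with $W_i=w_i^T$. If the coordinate of $w_i$ has been used $j$ times before, then $\|H_i\|^2=j/(4\rho+j)^2$ and $\|G_{i-1}^{-1}w_i\|^2=4/(4\rho+j)^2$. Thus, for $n\ge8p\max(\lambda,\rho)$,
$$\tau:=\|H\|_F^2=(p-1)\Big\{\log\frac n{p\rho}+O(1)\Big\},\qquad \sum_i\|G_{i-1}^{-1}w_i\|^2\le\frac{2p}\rho, \tag{11}$$
where the $O(1)$ term is bounded by an absolute constant.

For $\eta\in\mathbb R^N$, put $\theta_i=\sum_{k\le i}G_{k-1}^{-1}w_k\eta_k$. Let $\bar\theta_i$ be its projection on the ball of radius $\gamma$, and define
$$x_i=(-w_i^T\bar\theta_i/\gamma,\ w_i),\qquad h=(\gamma,\ \bar\theta_N).$$
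Then $\|x_i\|\le1$ and $\|h\|\le\sqrt2\gamma$. The regressor $x_i$ depends only on $\eta_1,\dots,\eta_i$. Furthermore,
$$x_i^Th=w_i^T(\theta_N-\theta_i)=(H^T\eta)_i\qquad\text{on }\ \Omega=\{\max_i\|\theta_i\|\le\gamma\}. \tag{12}$$
If $\eta\sim N(0,I)$, Kolmogorov's inequality and $\|H\|\le3$ give
$$P(\Omega^c)\le\frac{2p}{\rho\gamma^2},\qquad \mathrm E\|H^T\eta\|^2=\tau,\qquad \operatorname{Var}\|H^T\eta\|^2\le18\tau. \tag{13}$$

For the rest of this section take
$$\lambda=\lambda_n,\qquad\rho=\lambda_nL^2,\qquad\gamma=\lambda_n^{-1/2},\qquad \sigma^2=\mu'(0),\qquad\bar h=T^{-1/4}h/\sigma .$$
By (11), $\tau/T\to1$. Let $\mathcal B$ be the ball of radius $1/L$ centred at zero.

**Proposition 6.1.** *Assume $(E)$. Fix $u\in\mathbb R$ and any sequence $\beta=\beta_n\in\mathcal B$. Under $\mathsf P_1$, draw $\eta\sim N(0,I)$ and then independent responses from the exponential family, with parameter $\beta+u\bar h$. There is an equivalent law $\mathsf P_0$, with $(\mathsf P_0,\beta)\in\mathcal P_n$, under which*
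$$\log\frac{d\mathsf P_1}{d\mathsf P_0}\longrightarrow N(-u^4/2,\ u^4)\quad\text{in distribution.}$$

The proof is in Section 8.1. It rests on the identity $\langle H^T\eta,e\rangle=\langle\eta,He\rangle$. The left side is the score for a shift of the responses. The right side is the score for feedback from past responses to the regressors.

**Theorem 6.2.** *Assume $(E)$. Every honest sequence of confidence regions, randomized or not, satisfies*
$$\liminf_{n\to\infty}\ T^{-1/4}\sup_{\mathcal E_n}\mathrm E\,D(\mathcal C_n)\ge\kappa_\alpha .$$

**Proof.** Let $\Gamma=d\mathsf P_1/d\mathsf P_0$ and $\Gamma_0=\exp(u^2z_\alpha-u^4/2)$. We have
$$1_{\{\beta\in\mathcal C_n\}}\Gamma\ge\Gamma_0\,1_{\{\beta\in\mathcal C_n\}}-(\Gamma_0-\Gamma)_+ .$$
Take expectations under $\mathsf P_0$. Honesty and Proposition 6.1 give
$$\liminf_n\inf_{\beta\in\mathcal B}\mathsf P_1(\beta\in\mathcal C_n)\ge\mathrm E\big[e^{u^2\xi-u^4/2}1_{\{\xi\le z_\alpha\}}\big]=\Phi(z_\alpha-u^2). \tag{14}$$

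We turn false coverage into length, following Pratt [16]. Draw $\beta_0$ uniformly from $\mathcal B$, draw $\eta\sim N(0,I)$ independently, and generate independent responses with parameter $\beta_0$. Given $(\beta_0,\eta)$, this law belongs to $\mathcal E_n$. For every $A>0$,
$$D(\mathcal C_n)\ge\|V_n^{1/2}\bar h\|\int_{-A}^A1_{\{\beta_0-u\bar h\in\mathcal C_n\}}\,du. \tag{15}$$
By (12) and (13), for each $\epsilon>0$ we have $\|V_n^{1/2}\bar h\|\ge(1-\epsilon)T^{1/4}$ with probability tending to one.

For fixed $u$ and $\eta$, substitute $\beta=\beta_0-u\bar h$. Since $\|\bar h\|\le C\lambda_n^{-1/2}=o(1/L)$, the uniform law on $\mathcal B$ and its translate are at total variation distance $o(1)$, uniformly in $\eta$. By (14), the probability of $\{\beta_0-u\bar h\in\mathcal C_n\}$ is therefore at least $\Phi(z_\alpha-u^2)-o(1)$.

Take expectations in (15) and apply Fatou's lemma. Letting $\epsilon\to0$ and $A\to\infty$ completes the proof. $\square$

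Theorems 4.3, 5.1 and 6.2 together establish (1).

**Corollary 6.3.** *Under $(E)$, the sequence $\mathcal C_n^*$ is asymptotically minimax over $\mathcal E_n$ among honest regions, and*
$$\sup_{\mathcal E_n}\mathrm E\,D(\mathcal C_n^*)\sim\kappa_\alpha\{(p-1)\log(n/\lambda_n)\}^{1/4}.$$

**Remark 6.4.** On $\mathcal E_n$ the conditional information of the quasi-score is nonrandom, so assumption $(A_1)$ of [7] holds exactly. Thus no region can be valid throughout the model and also match the size of the optimal Wald region whenever $(A_1)$ holds.

## 7. A growing number of parameters

In this section the model is
$$y_i=X_i\beta_0+\varepsilon_i,\qquad \beta_0\in\mathbb R^p,\qquad \mathrm E(\varepsilon_i\mid\mathcal F_{i-1})=0,\qquad\operatorname{Cov}(\varepsilon_i\mid\mathcal F_{i-1})\le I, \tag{16}$$
with predictable $X_i$ and $\|X_i\|_F\le1$. No higher moments are needed. Let $X$, $y$ and $\varepsilon$ be the stacked arrays, and measure diameter with $V_n=X^TX$. The Wald ellipsoid has squared diameter $4\chi^2_{p,1-\alpha}\sim4p$.

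Choose an integer $k\ge16$ and a number $\lambda\ge k^2$. Form $H$ and $U$ from $W=X$, with $\rho=\lambda/k$, and put
$$S=I-\frac1k\sum_{j=1}^kU^j,\qquad T_k=p\log\Big(1+\frac{kn}{p\lambda}\Big),$$
$$\mathcal C_{n,k}=\Big\{\beta:\ \langle y-X\beta,\,S(y-X\beta)\rangle\le3k\sqrt{T_k/\alpha}\Big\}.$$
The use of powers of $U$ is suggested by the relation between Cesàro operators and shifts [4].

**Theorem 7.1.** *(a) For every law satisfying (16), $P(\beta_0\in\mathcal C_{n,k})\ge1-\alpha$.*

*(b) If $X$ is nonrandom and $V_n\ge\lambda I$, then $\mathcal C_{n,k}$ is an ellipsoid, possibly empty, and*
$$\mathrm E\,D(\mathcal C_{n,k})^2\le4p\Big(\frac{\sqrt k+2}{\sqrt k-2}\Big)^2+48k\sqrt{T_k/\alpha}.$$

*(c) There are absolute constants $c,L_0>0$ with the following property. Let $p\ge2$, $\alpha\le1/4$, $\lambda\ge1$ and $L_p:=\log(n/(p\lambda))\ge\max(p,L_0)$. Any region with coverage at least $1-\alpha$ throughout (16) has $\mathrm E\,D\ge c(pL_p)^{1/4}$ for some parameter and some nonrandom design with $V_n\ge\lambda I$, under standard Gaussian errors.*

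**Proof.** Lemma 4.1 applies with $\omega=1/k$. Hence $\|U^j\|\le(1+1/k)^{k/2}<1.65$ for $j\le k$. Since $I-U^j=(I+U+\dots+U^{j-1})H$, we have $\|Sv\|\le k\|Hv\|$.

The matrix $S$ is strictly block lower triangular, with predictable rows. Thus $M=\langle\varepsilon,S\varepsilon\rangle$ is a martingale transform. By Lemma 4.1(b) and (c), and because $\operatorname{tr}V_n\le n$,
$$\mathrm EM^2\le k^2\,\mathrm E\|H\varepsilon\|^2\le4(1+\omega)k^2T_k\le9k^2T_k .$$
Chebyshev's inequality gives (a).

For (b), put $O=XV_n^{-1/2}$ and $\epsilon=2/\sqrt k\le1/2$. Lemma 4.1(a) gives $\|UO\|^2\le(1+\omega)/k$. Hence $\|U^jO\|\le\epsilon$ for $1\le j\le k$, and so $\|(I-S)O\|\le\epsilon$.

With $\theta=V_n^{-1}X^Tv$, the same lemma gives
$$(1+\omega)^{-1}\|Uv\|^2\le\|v\|^2-(1-1/k)\|O^Tv\|^2 .$$
Apply this to the vectors $(1+\omega)^{-j/2}U^jv$ and sum over $j$. We obtain $\sum_{j=1}^k\|O^TU^jv\|^2\le4\|v\|^2$. The Cauchy–Schwarz inequality then yields $\|O^T(I-S)\|\le\epsilon$.

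In the coordinates $x=V_n^{1/2}(\beta_0-\beta)$, the region is
$$x^TBx+2x^Tw\le3k\sqrt{T_k/\alpha}-M,\qquad B=\tfrac12O^T(S+S^T)O,\qquad w=\tfrac12O^T(S+S^T)\varepsilon .$$
The preceding bounds give $B\ge(1-\epsilon)I$ and $\mathrm E\|w\|^2\le(1+\epsilon)^2p$. Completing the square,
$$D^2\le\frac4{1-\epsilon}\Big\{3k\sqrt{T_k/\alpha}+|M|+\frac{\|w\|^2}{1-\epsilon}\Big\}.$$
Taking expectations proves (b). Part (c) is proved in Section 8.2. $\square$

**Remark 7.2.** Suppose that $p,\lambda\to\infty$ and $L_p=o(p)$. Letting $k\to\infty$ slowly gives $\mathrm E\,D^2\le(1+o(1))4p$. At every nonrandom design with $V_n\ge\lambda I$, protection against arbitrary feedback then costs nothing in diameter, to first order. If instead $L_p/p\to\infty$ and $\alpha\le1/4$, part (c) shows that the Wald diameter must be exceeded by an unbounded factor at some such design.

## 8. Appendix

### 8.1. Proof of Proposition 6.1

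Put $t=uT^{-1/4}$ and $e_i=\{y_i-\mu(x_i^T\beta)\}/\sigma$, where $y_i$ now denotes the first component of the cluster. The vector $e$ collects the $N$ terms after the initial block. Define $\varphi=H(e-t\eta)$, so that $\varphi_i$ depends only on earlier variables.

Under $\mathsf P_0$, the initial block is generated with parameter $\beta$. At each later time, draw
$$\eta_i=t\varphi_i+\zeta_i,$$
with a new standard normal variable $\zeta_i$. Then form $x_i$ and draw $y_i$ with natural parameter $x_i^T\beta$. This is a feedback rule, so $(\mathsf P_0,\beta)\in\mathcal P_n$. All stochastic orders below refer to $\mathsf P_0$.

The pairs $(e_i,\zeta_i)$ are martingale differences with bounded conditional fourth moments. Their conditional covariances are $\operatorname{diag}(1+O(1/L),1)$. The matrix $H$ is nonrandom, and Lemma 4.1(d) gives $\|\Delta\|_F=\|\Delta'\|_F=O(1)$. With $a=He$, we have
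$$(I+t^2H)\varphi=a-tH\zeta. \tag{17}$$
Thus $\varphi$ is the image of $(e,\zeta)$ under a nonrandom linear map of bounded norm, and
$$\|\varphi\|=O_P(\sqrt T),\qquad\|\varphi-a\|=o_P(\sqrt T),\qquad\|\Delta\varphi\|=O_P(1). \tag{18}$$
It follows that $\|H^T\eta\|=O_P(\sqrt T)$. By (11), Kolmogorov's inequality and the Cauchy–Schwarz inequality,
$$\max_i\|\theta_i\|\le O_P(\rho^{-1/2})+|t|\,\|\varphi\|(2p/\rho)^{1/2}=o_P(\gamma).$$
So (12) holds with probability tending to one.

Let $\mathsf P_*$ be the law under which $\eta\sim N(0,I)$ and the responses have parameter $\beta$. Then
$$\log\frac{d\mathsf P_0}{d\mathsf P_*}=t\langle\eta,\varphi\rangle-\frac{t^2}2\|\varphi\|^2=t\langle\eta,He\rangle-t^2\langle\eta,H\eta\rangle-\frac{t^2}2\|\varphi\|^2 .$$
Taylor's formula for $\psi$ gives, with sums over all $n$ observations,
$$\log\frac{d\mathsf P_1}{d\mathsf P_*}=t\sum_i(x_i^Th)e_i-\frac{t^2}2\{1+O(1/L)\}\sum_i(x_i^Th)^2 .$$
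The initial block contributes $O_P(|t|)$, because $\|h\|^2\le2/\lambda_n$. By (12), the right side therefore equals
$$t\langle H^T\eta,e\rangle-\frac{t^2}2\|H^T\eta\|^2+o_P(1).$$
The terms linear in $t$ cancel when the two log-densities are subtracted. By Lemma 4.1(d),
$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=\frac{t^2}2\big(\|\varphi\|^2-\eta^T\Delta\eta\big)+o_P(1). \tag{19}$$

By Lemma 4.2(b) and (18),
$$\eta^T\Delta\eta=\zeta^T\Delta\zeta+2t\langle\varphi,\Delta\zeta\rangle+t^2\langle\varphi,\Delta\varphi\rangle=\tau+o_P(\sqrt T). \tag{20}$$
For the other term, note that
$$\operatorname{tr}(H^THH)=\operatorname{tr}\{(H+H^T+\Delta')H\}=\tau+O(\sqrt T),$$
since $\operatorname{tr}H^2=0$. The absolute diagonal entries of $\Delta'$ and of $H^THH$ have sums $O(T)$. Lemma 4.2(b) therefore gives
$$\|a\|^2=2\langle e,a\rangle+e^T\Delta'e=2\langle e,a\rangle+\tau+O_P(1),\qquad \langle a,H\zeta\rangle=O_P(\sqrt T),$$
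$$\|H\zeta\|^2=\tau+O_P(\sqrt T),\qquad \langle a,Ha\rangle=\tau+O_P(\sqrt T).$$
Taking squared norms in (17) and using (18),
$$\begin{aligned}\|\varphi\|^2&=\|a-tH\zeta\|^2-2t^2\langle\varphi,H\varphi\rangle-t^4\|H\varphi\|^2\\&=\tau+2\langle e,a\rangle-t^2\tau+o_P(\sqrt T).\end{aligned} \tag{21}$$
Substitution of (20) and (21) into (19) yields
$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=u^2\,\frac{\langle e,a\rangle}{\sqrt T}-\frac{u^4}2+o_P(1).$$

Finally, $\langle e,a\rangle$ is a martingale transform with variance $O(T)$. Its predictable variation is $\{1+O(1/L)\}\|a\|^2=T+o_P(T)$. By Lemma 4.2(b), $\sum_i\mathrm E(a_ie_i)^4\le C\sum_i\ell_i^2=o(1)$, so Lyapunov's condition holds. The martingale central limit theorem [10, Corollary 3.1] gives $\langle e,a\rangle/\sqrt T\to N(0,1)$ in distribution. $\square$

### 8.2. Proof of Theorem 7.1(c)

Use the designs of Section 6 with $\rho=\lambda$ and $\gamma=10\sqrt{p/\lambda}$. If $L_0$ is large, (11) gives $\tau\ge pL_p/4\ge p^2/4$. Choose $t>0$ with $t^2=\epsilon/\sqrt\tau$, where $\epsilon$ is a small absolute constant. We compare three laws with standard Gaussian errors, writing $y$ for the responses after the initial block.

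- Under $\mathsf P_1$, we draw $\eta\sim N(0,I)$, and the parameter is $th$.
- Under $\mathsf P_2$, we draw $\eta\sim N(0,I)$. The responses have mean zero in the initial block and mean $tH^T\eta$ after it.
- Under $\mathsf P_0$, the parameter is zero. The regressors follow the feedback rule $\eta=\zeta+tHy$, with independent $\zeta\sim N(0,I)$.

By (12) and (13), the total variation distance between $\mathsf P_1$ and $\mathsf P_2$ is at most $0.02+10t\sqrt p\le0.02+C\sqrt\epsilon$. Moreover,
$$\log\frac{d\mathsf P_0}{d\mathsf P_2}=\frac{t^2}2\big(\|H^T\eta\|^2-\|Hy\|^2\big).$$
Its mean under $\mathsf P_0$ is $t^4\|H^TH\|_F^2/2\le9\epsilon^2/2$. By Pinsker's inequality, we can fix $\epsilon$ so that $\mathsf P_0$ and $\mathsf P_1$ are at total variation distance at most $0.05$.

Coverage now implies that $\mathsf P_1(0\in\mathcal C_n)\ge0.7$ and $\mathsf P_1(th\in\mathcal C_n)\ge0.75$. By (12) and (13), $h^TV_nh\ge\tau/2$ with probability at least $0.95$, if $L_0$ is large. Hence, with $\mathsf P_1$-probability at least $0.4$,
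$$D(\mathcal C_n)^2\ge t^2\tau/2=\epsilon\sqrt\tau/2 .$$
Given $\eta$, the parameter and the design are nonrandom and $V_n\ge\lambda I$. Some value of $\eta$ therefore gives the required bound. $\square$
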